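# The Redundancy Exponents of Zero-Delay Coding and Filtering of Individual Sequences with Separate Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract**

An individual sequence is observed through a memoryless channel by several sensors. The sensors cannot communicate with each other, and each sends a zero-delay, fixed-rate description to a common decoder. We determine, up to logarithmic factors, the minimax distortion redundancy relative to the best symbol-by-symbol code. We assume finite alphabets, a strictly positive channel with invertible marginals, and randomness shared by the sensors. Unless one code is optimal for all sequences, the redundancy on $N$ symbols is of order $N^{-\kappa/(2\kappa+2)}$, where $\kappa\in\{1,2,\ldots,\infty\}$ is the value of a combinatorial game on the sets of optimal codes. The possible exponents are thus $\frac14,\frac13,\frac38,\frac25,\ldots$ and $\frac12$. A single encoder gives only $\frac12$. All the others occur with two one-bit encoders, for distortion measures that may depend on the observations. We also give an ordinary two-sensor filtering problem whose redundancy is $\Theta(N^{-1/4})$ with shared randomness and is bounded away from zero without it. Finally, with invertible marginals and shared randomness, redundancy $O(N^{-1/4})$ is attainable relative to any finite class of limited-delay sliding-window codes.

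## 1 Introduction

A universal zero-delay code should reproduce every individual sequence almost as well as the best code in a reference class. Linder and Lugosi [12] constructed such a code for the class of scalar quantizers, using randomness common to the encoder and the decoder. Weissman and Merhav [18] removed the common randomness and obtained redundancy $O(N^{-1/3})$ for finite classes with finite-memory decoders. They also treated a sequence that reaches the encoder through an invertible noisy channel, with a guarantee at roughly the scale $N^{-1/4}$. György and Neu [8] improved the noise-free bound to $O(\sqrt{\log N/N})$. Noisy links and decoder side information were studied in [14, 17].

In all of these works a single encoder selects a code and tells the decoder. Suppose instead that the noisy observations are made by several separate sensors, as in the CEO problem [4]. Each sensor can still estimate the past distortion of every reference code by the method of [18]. Their estimates differ, however, and encoders taken from two good codes may together form a bad code. Separate encoding of individual sequences has been studied for lossless block codes [15], but we know of no redundancy results for it under a delay constraint.

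We find the redundancy exponent of this problem for every finite system whose channel is strictly positive and has invertible marginals. The reference class is that of all symbol-by-symbol codes, and the sensors may share randomness. Call two codes adjacent if at most one sensor has a different encoder in them. The codes that are optimal for a given source distribution then split into connected components. The exponent is $\kappa/(2\kappa+2)$, where $\kappa$ counts how long nested components can be chosen while ties between codes are successively broken.

The reason is roughly the following. The sensors know the empirical distribution to within $N^{-1/2}$. If they must change component while that distribution moves by $u$, they disagree with probability about $N^{-1/2}/u$. The cost of a disagreement is the suboptimality of the codes lying between the components, which is set by the next larger scale. Balancing $\kappa$ such scales gives the exponent. For individual sequences there is a further difficulty: the codes used in passing from one choice to another introduce a bias that the sequence can exploit. We route the passages along random walks whose one-step laws keep the scheme, on average, within a mixture of perturbed-leader forecasters.

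Several ideas come from learning theory. The one-scale tradeoff between accuracy and agreement, which underlies the exponent $\frac14$, is that of replicable estimation [9]; see [1] for an online version. Shared random partitions with buffer regions were used for stochastic multi-player bandits by Bubeck and Budzinski [5], and were indexed by a tree by Bubeck, Budzinski and Sellke [6]. Liu and Sellke [13] proved multiscale lower bounds for that game. Our theorem is similar in form to the classification of partial-monitoring games [2], although here there are infinitely many classes.

Section 2 defines the problem and the number $\kappa$. Section 3 proves the main result. Section 4 shows that every exponent occurs and that shared randomness can be indispensable. Section 5 treats sliding-window codes with limited delay. Three technical lemmas are proved in the Appendix.

## 2 Problem Formulation

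### A Schemes and Redundancy

All alphabets are finite. There are $m$ sensors and an individual sequence $x^N\in\mathcal X^N$. The observations $Z_t=(Z_{1,t},\ldots,Z_{m,t})$ are independent over time, with law $W(\cdot|x_t)$. The noises of different sensors may be dependent. We use two assumptions.

**(A1)** Each marginal channel matrix $W_j$, from $\mathcal X$ to $\mathcal Z_j$, has linearly independent rows.

**(A2)** $\beta=\min_{x,z}W(z|x)>0$.

In a *zero-delay scheme*, sensor $j$ sends
$$Y_{j,t}=E_{j,t}(Z_j^t,U_j,\omega)\in\{1,\ldots,M_j\},\qquad M_j\ge2,$$
and the decoder outputs $\hat x_t=D_t(Y_1^t,\ldots,Y_m^t)$. Here $U_j$ is private randomness and $\omega$ is randomness shared by the sensors. These variables are independent of each other and of the noise.

The distortion is $d(x_t,Z_t,\hat x_t)\in[0,1]$. When it does not depend on $Z_t$ we have a filtering problem, as in [18]. The general form also covers reproducing the observations or a function of them. We call $(W,d,M_1,\ldots,M_m)$ the *system*. The letters $K,K_1,K_2$ denote positive constants depending only on the system, and $K$ may change from line to line.

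A *scalar code* is $c=(f_1,\ldots,f_m,g)$, where $f_j:\mathcal Z_j\to\{1,\ldots,M_j\}$ and $g$ maps the $m$ symbols to a reproduction. Let $\mathcal C$ be the finite set of all scalar codes, and put
$$\ell_c(x)=\sum_zW(z|x)\,d\big(x,z,g(f_1(z_1),\ldots,f_m(z_m))\big).$$
The minimax redundancy is
$$\rho_N=\inf_{\text{schemes}}\ \max_{x^N}\ \frac1N\Big\{\mathbb E\sum_{t=1}^Nd(x_t,Z_t,\hat x_t)-\min_{c\in\mathcal C}\sum_{t=1}^N\ell_c(x_t)\Big\}.\tag{1}$$
One may instead compare with the smallest *realized* distortion in $\mathcal C$. By Hoeffding's inequality, this increases $\rho_N$ by at most $KN^{-1/2}$.

Once the past and the randomization are fixed, any scheme acts at time $t$ as a scalar code $c_t$, the *code in force*. Its $j$-th encoder is determined by $(Z_j^{t-1},U_j,\omega)$. The expected distortion at time $t$ is $\mathbb E\,\ell_{c_t}(x_t)$.

### B The Coordination Depth

For $S\in\mathbb R_+^{\mathcal X}$ let
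$$\Phi(S)=\min_c\langle\ell_c,S\rangle,\qquad \Delta_c(S)=\langle\ell_c,S\rangle-\Phi(S),\qquad \mathcal O(S)=\{c:\Delta_c(S)=0\}.$$
If $\mathcal O(S)$ and $\mathcal O(S')$ intersect, then
$$\Delta_c(S+S')=\Delta_c(S)+\Delta_c(S')\quad\text{for all }c.\tag{2}$$
An *optimal set* is a set $\mathcal O(P)$, where $P$ is a distribution on $\mathcal X$.

Two codes are *adjacent* if their encoders agree at all sensors but at most one. Their decoders are unrestricted, and a code is adjacent to itself. *Components* of a set of codes refer to this relation. The whole set $\mathcal C$ is connected.

Consider the following game, starting from $O_0=C_0=\mathcal C$. In round $i$, Nature names an optimal set $O_i\subseteq O_{i-1}$. The designer must answer with a component $C_i$ of $O_i$ such that $C_i\subseteq C_{i-1}$. The **coordination depth** $\kappa$ is the supremum of the number of rounds that the designer can guarantee to complete.

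Clearly $\kappa\ge1$. If $O'\subsetneq O$ are optimal sets, then $\{P:O'\subseteq\mathcal O(P)\}$ has larger dimension than its subset $\{P:O\subseteq\mathcal O(P)\}$. Indeed, for $c\in O\setminus O'$ the function $\Delta_c$ is affine and not identically zero on the former set, and vanishes on the latter. A strictly decreasing chain of optimal sets therefore has at most $|\mathcal X|$ members. Since a repeated move can be given the same answer,
$$\kappa\in\{1,\ldots,|\mathcal X|-1\}\cup\{\infty\}.$$

## 3 Main Result

If one code is optimal for every $P$, then $\rho_N=0$. All other systems are covered by the following theorem.

**Theorem 1** *Assume (A1) and (A2), and that no code is optimal for every $P$. Then, for all sufficiently large $N$:*

*(a) If $\kappa<\infty$,*
$$K_1N^{-\frac{\kappa}{2\kappa+2}}\le\rho_N\le K_2\Big(\frac{\log^3N}{N}\Big)^{\frac{\kappa}{2\kappa+2}}.$$

*(b) If $\kappa=\infty$,*
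$$K_1N^{-1/2}\le\rho_N\le K_2N^{-1/2}\log^{5/2}N.$$

**Discussion:** When $m=1$, all codes are adjacent and $\kappa=\infty$. The slower rates are therefore caused by the separation of the encoders. For a binary source the only possible exponents are $\frac14$ and $\frac12$.

The lower bounds do not use (A1). They apply to schemes with unlimited memory, even if the decoder knows $\omega$. They are proved with i.i.d. sources, so individual sequences and unknown memoryless sources have the same exponent. The upper bounds do not use (A2), and the decoder that attains them is deterministic. For $\kappa=1$ the logarithm is removed in Section 5. We do not determine the logarithmic factors in the other cases.

### A Proof of the Lower Bounds

Fix a scheme with worst-case redundancy $\varepsilon$, and absorb the $U_j$ into $\omega$. Let $\zeta=(\omega,t)$, where $t$ is uniform on $\{1,\ldots,N\}$. For an i.i.d. source $P$, let $q_{P,\zeta}$ be the law of $c_t$ given $\zeta$, and let $q_P=\mathbb E\,q_{P,\zeta}$. Average the expression in (1) over the source. Since the expected minimum is at most $N\Phi(P)$,
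$$\sum_cq_P(c)\Delta_c(P)\le\varepsilon\quad\text{for every }P.\tag{3}$$
By Pinsker's inequality and the bound $D(PW\|P'W)\le\|P-P'\|_1^2/\beta$,
$$\|q_{P,\zeta}-q_{P',\zeta}\|_{\rm TV}\le\|P-P'\|_1\sqrt{N/\beta}.\tag{4}$$

We need a form of reverse hypercontractivity [16]. The Appendix gives a short proof by the relative-entropy method (cf. [3]).

**Lemma 2** *Let $A=2m\beta^{-3}$. For every i.i.d. source, every $n$ and all sets $B_j\subseteq\mathcal Z_j^n$,*
$$\Pr\{Z_j^n\in B_j\text{ for all }j\}\ge\prod_j\Pr\{Z_j^n\in B_j\}^A.$$

The next lemma says that it is costly to leave a component.

**Lemma 3** *For each $\alpha\in(0,1]$ there is $b(\alpha)>0$, depending only on $\alpha$ and the system, with the following property. Let $C$ be a component of $O\subseteq\mathcal C$, and let $\|P-P'\|_1\le u$. Suppose that $\Delta_c\ge\gamma_0$ on the segment $[P,P']$ for all $c\notin O$. If $q_P(C)\ge\alpha$ and $q_{P'}(C)\le\alpha/2$, then*
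$$\varepsilon\ge\frac{b(\alpha)\gamma_0}{u\sqrt N}.$$

**Proof:** Put $P_s=(1-s)P+sP'$ and $F_\zeta(s)=q_{P_s,\zeta}(C)$. By (4), $F_\zeta$ is Lipschitz with constant $L=u\sqrt{N/\beta}$. Since $\mathbb E[F_\zeta(0)-F_\zeta(1)]\ge\alpha/2$, we have $F_\zeta(0)-F_\zeta(1)\ge\alpha/4$ with probability at least $\alpha/4$. For such $\zeta$, the function crosses the middle third of $[F_\zeta(1),F_\zeta(0)]$. Hence $F_\zeta(s)\in[\alpha/12,1-\alpha/12]$ on a set of $s$ of measure at least $\alpha/(12L)$.

Fix such a pair $(\zeta,s)$. There are codes $c\in C$ and $c'\notin C$, each of probability at least $\alpha'=\alpha/(12|\mathcal C|)$ under $q_{P_s,\zeta}$. Denote their encoders by $f_j$ and $f'_j$. Given $\zeta$, the $j$-th encoder in force is a function of $Z_j^{t-1}$. By Lemma 2, each hybrid
$$(f'_1,\ldots,f'_i,f_{i+1},\ldots,f_m),\qquad 0\le i\le m,$$
has probability at least $(\alpha')^{Am}$. Some code $c^i$ with these encoders therefore has probability at least $\alpha''=(\alpha')^{Am}/|\mathcal C|$.

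The sequence $c,c^0,\ldots,c^m,c'$ is a path of adjacent codes. Its first member outside $C$ is outside $O$, because $C$ is a component. Thus the mean of $\Delta_{c_t}(P_s)$ under $q_{P_s,\zeta}$ is at least $\alpha''\gamma_0$. Averaging over $\zeta$ and $s$ and using (3) gives
$$\varepsilon\ge\frac\alpha4\cdot\frac{\alpha}{12L}\cdot\alpha''\gamma_0.\qquad\square$$

Now let $\kappa<\infty$, and put $r=N^{-1/(2\kappa+2)}$, with $N$ so large that $r\le\frac12$. For each optimal set $O$ fix $P_O$ with $\mathcal O(P_O)=O$. Let $\gamma>0$ be the least of the numbers $\Delta_c(P_O)$ with $c\notin O$. Suppose that $\varepsilon\le\delta r^\kappa$ for a sufficiently small constant $\delta$. We show that the designer can then complete $\kappa+1$ rounds, which is a contradiction.

As Nature names $O_1,O_2,\ldots$, define
$$P_1=P_{O_1},\qquad P_i=(1-r^{i-1})P_{i-1}+r^{i-1}P_{O_i}.$$
The codes of $O_i$ are optimal for each of $P_{O_1},\ldots,P_{O_i}$. By (2), $\Delta_c(P_i)\ge\gamma r^{i-1}$ for $c\notin O_i$. Hence (3) gives
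$$q_{P_i}(\mathcal C\setminus O_i)\le\delta/\gamma,\qquad i\le\kappa+1.\tag{5}$$

The designer will maintain $q_{P_i}(C_i)\ge\alpha_i=(4|\mathcal C|)^{-i}$. We first claim that in round $i$,
$$q_{P_i}(C_{i-1})\ge\alpha_{i-1}/2.\tag{6}$$
This is trivial for $i=1$. For $i\ge2$, apply Lemma 3 to $O_{i-1}$, $C_{i-1}$ and the segment $[P_{i-1},P_i]$. We may take $u=2r^{i-1}$ and, by (2), $\gamma_0=\gamma r^{i-2}/2$. If (6) failed, we would have
$$\varepsilon\ge\frac{b(\alpha_{i-1})\gamma}{4r\sqrt N}=\frac{b(\alpha_{i-1})\gamma}{4}\,r^\kappa,$$
which is impossible for small $\delta$.

For small $\delta$, (5) and (6) give $q_{P_i}(C_{i-1}\cap O_i)\ge\alpha_{i-1}/4$. The set $C_{i-1}\cap O_i$ is a union of components of $O_i$. One of them has probability at least $\alpha_i$, and the designer chooses it. This works for all $i\le\kappa+1$, which proves the lower bound in (a).

For (b), note that $\Phi$ is not affine on the simplex, since otherwise a code optimal at an interior point would be optimal everywhere. Being concave and piecewise linear, it has a kink along some segment. So there are $P$, a direction $v$ and $\gamma>0$ such that, for small $s>0$, the distributions $P_\pm=P\pm sv$ satisfy
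$$\Delta_c(P_+)+\Delta_c(P_-)\ge2\Phi(P)-\Phi(P_+)-\Phi(P_-)\ge\gamma s\quad\text{for all }c.$$
Take $s$ to be a small multiple of $N^{-1/2}$. By (4), $\|q_{P_+}-q_{P_-}\|_{\rm TV}\le\frac12$, and (3) gives $2\varepsilon\ge\gamma s/2$. $\square$

### B Proof of the Upper Bounds

We show that there is a constant $\Lambda_0\ge2$ such that, for all $\Lambda\ge\Lambda_0$ and all integers $1\le k\le\min\{\kappa,\lceil\log_2N\rceil\}$,
$$N\rho_N\le K\big(k\Lambda\sqrt N\log^{3/2}N+N\Lambda^{-k}\big).\tag{7}$$
Part (a) follows with $k=\kappa$ and $\Lambda=(N/\log^3N)^{1/(2\kappa+2)}$. Part (b) follows with $k=\lceil\log_2N\rceil$ and $\Lambda=\Lambda_0$.

Let $\mathfrak O$ consist of the optimal sets together with $\mathcal O(0)=\mathcal C$. Letting Nature name $\mathcal C$ does not hurt the designer, who answers $\mathcal C$. Call a component of $O\in\mathfrak O$ *full* if it meets every member of $\mathfrak O$ contained in $O$. The following two lemmas are proved in the Appendix.

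**Lemma 4** *There are vectors $v_O\in[0,1]^{\mathcal X}$, numbers $b_O>0$ $(O\in\mathfrak O)$, and $\Lambda_0\ge2$ with these properties.*

*(i) For $y\ge0$ we have $\langle v_O,y\rangle\ge\Phi(y)$, with equality if and only if $O\subseteq\mathcal O(y)$.*

*(ii) For every full component $C$ of $O$ there is a distribution $\pi_{O,C}$, with support exactly $C$, such that $\sum_c\pi_{O,C}(c)\ell_c\le v_O$ coordinatewise.*

*(iii) For $R>0$, let $\sigma_R(y)$ minimize $\langle v_O,y\rangle-Rb_O$ over $\mathfrak O$. Let $\sigma_0(y)$ minimize $\langle v_O,y\rangle$ over the inclusion-minimal members of $\mathfrak O$. Ties are broken in a fixed order. If $y,y'\ge0$, $\|y-y'\|_\infty\le3R$ and $0\le R'\le R/\Lambda_0$, then $\sigma_{R'}(y')\subseteq\sigma_R(y)$.*

**Lemma 5** *Let $\pi,\pi'$ be distributions on a connected set $C$, with $\pi(c)\ge\eta>0$ for all $c\in C$. Put $\lambda_s=(1-\eta)^s$ for $s<n$, and $\lambda_n=0$. There is a Markov chain $c^0,\ldots,c^n$ with*
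$$c^s\sim\lambda_s\pi+(1-\lambda_s)\pi'$$
*whose consecutive states are all adjacent with probability at least $1-(1-\eta)^{n-1}$.*

*Step 1: Estimates with identically distributed errors.* By (A1) there is a matrix $G_j$ with $W_jG_j=I$. We may assume that its rows sum to one: add $\mathbf 1-G_j\mathbf 1$, which $W_j$ annihilates, to one column. Let $e_x$ denote the unit vectors of $\mathbb R^{\mathcal X}$, and let $\varphi(y)\propto e^{-a\|y\|_1}$ be a probability density. Since $\varphi(y-e_x)/\varphi(y)\in[e^{-a},e^a]$, for a small constant $a>0$ each function
$$\varphi_j(y|z)=\sum_xG_j(z,x)\,\varphi(y-e_x)$$
is a probability density.

Sensor $j$ draws $V_{j,t}\sim\varphi_j(\cdot|Z_{j,t})$. As $W_jG_j=I$, the vectors $V_{j,t}-e_{x_t}$ are i.i.d. over $t$ with density $\varphi$. The sensor also draws independent vectors $V'_{j,t}\sim\varphi$, and forms
$$\hat S_{j,t}=\sum_{s<t}V_{j,s}+\sum_{s=t}^NV'_{j,s}=S_t+\nu_{j,t},\qquad S_t=\sum_{s<t}e_{x_s}.$$
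The error $\nu_{j,t}$ is a sum of $N$ independent vectors with density $\varphi$. Its law therefore depends on neither $j$, $t$ nor $x^N$. By Bernstein's inequality we can fix $h=K\sqrt{N\log N}$ so that $\Pr\{\|\nu_{j,t}\|_\infty>h/4\}\le1/N$.

*Step 2: A randomly labeled tree.* Fix a strategy with which the designer completes $k$ rounds. Form the tree whose nodes are the chains $O_1\supseteq\cdots\supseteq O_i$ in $\mathfrak O$, $0\le i\le k$, where $O_k$ is required to be minimal. The designer's answer $C_i$ at a node is full. For $i<k$ this holds because he can answer any further move, and for $i=k$ it holds by minimality. Attach the law $\pi_{O_i,C_i}$ to the node, and the uniform law on $\mathcal C$ to the root. All these laws come from a fixed finite list, so their positive masses are at least a constant $\eta$.

Subdivide each edge into $n$ edges of unit length. Using $\omega$, label the vertices with random codes, starting at the root and running the chain of Lemma 5 from each node to each child. The number of nodes is polynomial in $N$. We can therefore fix $n=\lceil K\log N\rceil$ so that, with probability at least $1-1/N$, all neighboring vertices have adjacent labels.

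*Step 3: A Lipschitz map into the tree.* Let $H=nh$ and $R_i=\Lambda^{k+1-i}H$ for $1\le i\le k$. For each $i$, use $\omega$ to draw a uniformly shifted grid of cubes of side $R_i$ in $\mathbb R^{\mathcal X}$, and a vector $\xi_i$ uniform on $[R_i,2R_i]^{\mathcal X}$. These are independent of each other and of the labels. Let $\lceil y\rceil_i$ be the upper corner of the cube containing $y$. Let $\delta_i(y)$ be the $\ell_\infty$ distance from $y$ to the boundary of that cube.

For $y$ with all coordinates at least $-R_k$, define
$$O_i(y)=\sigma^{(i)}(\lceil y\rceil_i+\xi_i),\qquad\text{where }\sigma^{(i)}=\sigma_{R_i}\text{ for }i<k,\quad\sigma^{(k)}=\sigma_0.$$
By Lemma 4(iii) these sets are nested, so they specify a leaf. Let $T(y)$ be the point on the branch to that leaf at depth
$$\tau(y)=\min\Big\{kn,\ \min_{1\le i\le k}\big[(i-1)n+\delta_i(y)/h\big]\Big\}.$$
Then, in the tree metric,
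$$\operatorname{dist}(T(y),T(y'))\le\|y-y'\|_\infty/h.\tag{8}$$
If the two points lie on one branch, (8) holds because each $\delta_i$ is 1-Lipschitz. Otherwise, let $i$ be the first level at which $y$ and $y'$ lie in different cubes. The two branches agree to depth $(i-1)n$, and both points lie deeper. Their distance is then at most $(\delta_i(y)+\delta_i(y'))/h\le\|y-y'\|_\infty/h$.

Let $c(y)$ be the label of the vertex nearest to $T(y)$, with ties resolved toward the root. For $y$ outside the domain of $T$, let $c(y)$ be a fixed code.

*Step 4: The code in force.* At time $t$, sensor $j$ *proposes* $c(\hat S_{j,t})$ and uses the $j$-th encoder of that code. Suppose, until Step 6, that the decoder knows the proposals. For adjacent $c,c'$, let $o(c,c')$ be the sensor at which their encoders differ, or sensor 1 if there is none. If the proposals take exactly two values $c,c'$, and these are adjacent, the decoder uses the map $g$ proposed by sensor $o(c,c')$. Otherwise it follows sensor 1.

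Fix $x^N$ and $t$. Let $c,c'$ be the labels of a unit edge containing $T(S_t)$, chosen by a fixed rule. Let $o=o(c,c')$, with $o=1$ if the labels are not adjacent. Except with probability $(m+1)/N$, these labels are adjacent and all $\|\nu_{j,t}\|_\infty\le h/4$. In that case (8) places every sensor's vertex within distance $3/4$ of $T(S_t)$, so every proposal is $c$ or $c'$. Sensors other than $o$ have the same encoder in both codes. The code in force is thus exactly $c(\hat S_{o,t})$.

The index $o$ is a function of $\omega$. The errors $\nu_{j,t}$ are independent of $\omega$ and have a common law. Writing $\nu$ for an independent vector with that law, we get
$$\mathbb E\,\ell_{c_t}(x_t)\le\mathbb E\,\ell_{c(S_t+\nu)}(x_t)+(m+1)/N.\tag{9}$$

*Step 5: The distortion.* Fix $\nu$ with $\|\nu\|_\infty\le h/4$. The other values contribute at most 1 to the cumulative distortion. For $y=S_t+\nu$, the offsets $u_i=\lceil y\rceil_i-y$ are independent and uniform on $[0,R_i]^{\mathcal X}$, and $u=(u_1,\ldots,u_k)$ determines $\tau(y)$.

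Given the grids and the $\xi_i$, the law of $c(y)$ is a mixture of the laws attached to the nodes on its branch. By Lemma 5, the weights $p_0(u),\ldots,p_k(u)$ of this mixture depend only on the depth. Lemma 4(ii) gives
$$\mathbb E\,\ell_{c(S_t+\nu)}(x_t)\le\mathbb E\Big[p_0(u)+\sum_{i=1}^kp_i(u)\,v_{\sigma^{(i)}(S_t+\nu+u_i+\xi_i)}(x_t)\Big].\tag{10}$$
The law of $u$ does not depend on $t$, so we may use the same $u$ for all $t$ on the right side.

For fixed $u$, the $i$-th term is a perturbed-leader forecaster [10] with initial losses bounded by $KR_i$ in absolute value. Replacing $S_t$ by $S_{t+1}$ changes the law of its argument by at most $1/R_i$ in total variation. After this replacement, the be-the-leader inequality [7, Lemma 3.1] bounds its total loss by $\min_O\langle v_O,S_{N+1}\rangle+KR_i$. By Lemma 4(i), this minimum equals $\Phi(S_{N+1})$, even when it is restricted to minimal sets. Hence
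$$\mathbb E_{\xi_i}\sum_tv_{\sigma^{(i)}(S_t+\nu+u_i+\xi_i)}(x_t)\le\Phi(S_{N+1})+KR_i+N/R_i.\tag{11}$$

The coarse forecasters have large regret but small weight. If $i<k$ and $p_i(u)>0$, then $\tau(y)<(i+1)n$. This forces $\delta_l(y)<(i+2-l)H$ for some $l\le i+1$. Since $\Lambda\ge2$,
$$\mathbb E\,p_i(u)\le\sum_{l=1}^{i+1}\frac{2|\mathcal X|(i+2-l)H}{R_l}\le\frac{KH}{R_{i+1}}.\tag{12}$$
Combining (9)–(12), the expected cumulative distortion exceeds $\Phi(S_{N+1})$ by at most
$$K\Big(\frac{NH}{R_1}+\sum_{i=1}^{k-1}\frac{HR_i}{R_{i+1}}+R_k+\frac N{R_k}\Big)\le K\big(N\Lambda^{-k}+k\Lambda H\big).\tag{13}$$

*Step 6: Informing the decoder.* The vertex assigned to $y$ is determined by the position of $y$ relative to a family of axis-parallel hyperplanes. These are the grid hyperplanes and their translates by $\pm(s+\frac12)h$, $0\le s<kn$. Because the shifts are uniform, for $y,y'$ in the domain of $T$,
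$$\Pr\{c(y)\ne c(y')\}\le(2kn+1)\|y-y'\|_1\sum_iR_i^{-1}\le Kk\|y-y'\|_1/h.$$
Also $\mathbb E\|\hat S_{j,t+1}-\hat S_{j,t}\|_1\le K$, and each estimate is outside the domain with probability at most $1/N$. So each proposal changes at most $KkN/h$ times in expectation.

We signal the changes with a random marker, an idea used in [8]. Each sensor begins by sending a uniformly random word of length $\lceil\log_2N\rceil$. Whenever the symbols sent since that word, or since the last announcement, end with the marker, the decoder reads the next $\lceil\log_2|\mathcal C|\rceil$ symbols as an announcement. The sensor tracks this rule and announces the proposal it holds when the announcement begins. At any other time when its proposal differs from the last one announced, or none has been announced, it sends the marker until the rule is triggered. Otherwise it encodes as in Step 4.

Each deliberate announcement after the first can be charged to a distinct change of proposal. An accidental one requires the symbols of Step 4, which are independent of the marker, to spell it. The expected number of these is at most 1. Each announcement, with its marker, occupies $O(\log N)$ time steps. At all other times the decoder knows the proposals. The added distortion is at most $Kk(N/h)\log N\le KkH$. Together with (13), this proves (7) and completes the proof of Theorem 1. $\square$

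## 4 Applications

### A A Filtering Problem That Requires Shared Randomness

Let $x=(\theta,b_1,b_2)$, where $\theta$ is a bit and $b_j=(b_j(0),b_j(1))$ is a pair of bits. Each of two sensors sees all five bits through independent binary symmetric channels. For sensor $j$, the crossover probability is $\epsilon$ on the two bits of $b_j$ and $\frac12-\epsilon$ on the other three. Let $M_1=M_2=2$. The decoder must guess $(\theta,b_1(\theta),b_2(\theta))$, and the distortion is the indicator of an error. Assumptions (A1) and (A2) hold for $0<\epsilon<\frac12$.

**Theorem 6** *For every sufficiently small $\epsilon>0$, this system has $\kappa=1$ and $\rho_N=\Theta(N^{-1/4})$. If the sensors have only private randomness, its minimax redundancy is bounded below by a positive constant for all $N$.*

**Proof:** Under $P_s$, let the five bits be independent, with $b_1,b_2$ uniform and $P_s(\theta=0)=\frac12+s$. For $a\in\{0,1\}$, let $B_a$ be the set of codes in which each sensor sends its observation of $b_j(a)$, up to relabeling, and the decoder outputs $a$ with these two bits. Such a code has distortion $1-(1-\epsilon)^2P_s(\theta=a)$.

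Take first $\epsilon=s=0$. The target is uniform on eight values and the decoder has at most four outputs, so the distortion is at least $\frac12$. Equality requires four distinct outputs, each of which is always decoded correctly when it is the target. Then both cells of $f_j$ contain a set of the form $\{b_j(a)=\text{const}\}$. Two such sets are disjoint only if they are complementary, so $f_j$ sends one bit $b_j(a_j)$. Correct decoding of an output $(a,\cdot,\cdot)$ forces $a_1=a_2=a$. Thus the optimal codes are exactly those of $B_0\cup B_1$.

By continuity there are $s_0,\gamma>0$ such that, for small $\epsilon$ and $|s|\le s_0$, every other code has distortion at least $d_0+\gamma$, where $d_0=1-(1-\epsilon)^2/2$. Hence $B_0\cup B_1$, $B_0$ and $B_1$ are optimal sets. No code of $B_0$ is adjacent to a code of $B_1$, so $\kappa=1$. The order of $\rho_N$ follows from Theorem 1 and from Theorem 8 below.

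Now suppose there is no shared randomness, and generate the source sequentially. Given the source prefix, let $p_a$ be the probability that $c_t\in B_a$. The two encoders in force are conditionally independent. If the first comes from $B_0$ and the second from $B_1$, the code is in neither set. Therefore $1-p_0-p_1\ge p_0p_1$.

Say $p_0\ge p_1$, the other case being symmetric. Then $p_1\le\sqrt2-1$. Draw the next source symbol from $P_{-s_0}$. With $\gamma'=(1-\epsilon)^2s_0$, the expected distortion exceeds $d_0$ by at least
$$\gamma'(p_0-p_1)+\gamma(1-p_0-p_1)\ge\min\{\gamma,\gamma'\}(1-2p_1)\ge(3-2\sqrt2)\min\{\gamma,\gamma'\}.$$
The distortions of a code in $B_0$ and a code in $B_1$ average to $d_0$ under both $P_{s_0}$ and $P_{-s_0}$. The expected redundancy is thus at least the last displayed constant, and so is the redundancy on some individual sequence. $\square$

The decoder never needs the shared randomness, in agreement with [18]. Theorem 6 shows that the encoders may need it among themselves.

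### B Every Exponent Occurs

**Theorem 7** *For every $k\ge1$ there is a system with $\kappa=k$ that satisfies (A1) and (A2), has $|\mathcal X|=k+1$, and has two sensors with independent noises and $M_1=M_2=2$. Its distortion measure depends on the observations.*

**Proof:** Let $\mathcal X=\{0,\ldots,k\}$. Form a forest whose vertices are the chains $v=(I_1\supseteq\cdots\supseteq I_i)$ of nonempty subsets of $\mathcal X$, $1\le i\le k$. Join each chain to its extensions by one set, and give it the color $\chi(v)=\min I_i$. Let $A_1$ be the set of vertices. Let $A_2$ consist of the edges and the singletons $\{v\}$.

Sensor $j$ observes $x$ through a strictly positive invertible channel, together with an independent uniform vector $b_j\in\{0,1\}^{A_j}$. A reproduction is a tuple $(v,e,a_1,a_2)$, where $v\in e\in A_2$ and $a_1,a_2$ are bits. It is *wrong* if $(a_1,a_2)\ne(b_1(v),b_2(e))$, and then the distortion is 1. Otherwise the distortion is $(\beta/2)\mathbf 1\{x\ne\chi(v)\}$.

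A code that is ever wrong has expected distortion at least $\beta$ for every $x$. A code that is never wrong has expected distortion at most $\beta/2$. In a code of the second kind, each cell of $f_1$ fixes some bit $b_1(v)$. Two such cells cover the observation alphabet only if $f_1$ is a single bit $b_1(v)$, up to relabeling. Likewise $f_2$ is a single bit $b_2(e)$, and the decoder must output these $v$ and $e$. Conversely, every pair $v\in e$ gives such a code.

The optimal codes for $P$ are therefore these codes with $\chi(v)\in I$, where $I=\arg\max_xP(x)$ can be any nonempty set. Codes with the same $v$ are connected. Codes with $v\ne v'$ are adjacent only when they share an encoder with $e=\{v,v'\}$. Hence the components of the optimal set correspond to the components of the subforest induced by the colors in $I$.

The designer completes $k$ rounds by answering $I_1,\ldots,I_i$ with the component containing the vertex $(I_1,\ldots,I_i)$. These answers are nested, because the next such vertex is a neighbor with color in $I_i$.

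To stop him, Nature starts with $I_1=\mathcal X$. Each component $C_i$ is a subtree with a unique shortest chain, and Nature deletes that chain's color to obtain $I_{i+1}$. The shortest chain of $C_i$ then has length at least $i$. The set $I_{k+1}$ is nonempty, and there is no answer to it. $\square$

## 5 Limited-Delay Sliding-Window Codes

The exponent $\frac14$ is attainable for the separate-encoder version of the reference classes of [18, Section 5]. In a *sliding-window code of order $w$*, each encoder and the decoder apply fixed maps to windows extending at most $w$ steps in each direction. We let the source and the observations extend $2w$ steps beyond both ends of $\{1,\ldots,N\}$. Redundancy relative to a class $\mathcal A$ is defined as in (1), using the least expected distortion in $\mathcal A$.

**Theorem 8** *Assume (A1). Let $\mathcal A$, $|\mathcal A|\ge2$, be a finite class of sliding-window codes of order $w$ with given encoder and decoder lookaheads. There is a scheme with the same rates and lookaheads, using randomness shared by the sensors, whose redundancy is at most $K_w\sqrt{\log|\mathcal A|}\,N^{-1/4}$ for every sequence. The constant $K_w$ depends only on the system and $w$.*

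**Proof:** The expected distortion of $a\in\mathcal A$ at time $t$ is a function $\lambda_a(x_{t-2w}^{t+2w})$. Following the inversion method of [18], sensor $j$ estimates it without bias by
$$\sum_{y\in\mathcal X^{4w+1}}\lambda_a(y)\prod_{s=-2w}^{2w}G_j(Z_{j,t+s},y_s).$$

Use blocks of length $\lceil\sqrt N\rceil$. At a block starting at time $t$, let $L_a$ be the expected distortion of $a$ summed over times before $t-2w$. Let $L_a+\epsilon_a$ be sensor $j$'s estimate of it. The error $\epsilon_a$ splits into $4w+1$ sums of independent, bounded, centered terms. By the inequalities of Hoeffding and Hölder, $\mathbb Ee^{-\eta\epsilon_a}\le e^{K_w\eta^2N}$ for all $\eta>0$.

Put $p_a\propto e^{-\eta L_a}$ and $\hat p_a\propto e^{-\eta(L_a+\epsilon_a)}$. The vector $p$ is deterministic, so Jensen's inequality gives
$$\mathbb E\,D(p\|\hat p)=\mathbb E\log\sum_ap_ae^{-\eta\epsilon_a}\le K_w\eta^2N.$$

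The sensors now use correlated sampling (cf. [11]). They share independent standard exponential variables $\omega_a$, and each selects the minimizer of its own $\omega_a/\hat p_a$. Let $a^*\sim p$ minimize $\omega_a/p_a$. A given sensor selects $a^*$ with conditional probability
$$\sum_a\Big(\sum_b\max\Big\{\frac{p_b}{p_a},\frac{\hat p_b}{\hat p_a}\Big\}\Big)^{-1}\ge\frac{\sum_a\min\{p_a,\hat p_a\}}{\sum_a\max\{p_a,\hat p_a\}}\ge1-2\|p-\hat p\|_{\rm TV}.$$
By Pinsker's inequality, all sensors select $a^*$ except with probability $K_w\eta\sqrt N$.

Sensor 1 sends its selection at the start of the block. This header and the block boundaries affect at most $K_w\log|\mathcal A|$ reproductions per block. Exponential weighting updated at every step has regret at most $\eta^{-1}\log|\mathcal A|+\eta N/8$ [7, Theorem 2.2]. Its weights differ from $p$ by at most $K_w\eta\sqrt N$ in total variation. The redundancy is therefore at most
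$$\frac{\log|\mathcal A|}{\eta N}+K_w\eta\sqrt N+\frac{K_w\log|\mathcal A|}{\sqrt N}.$$
Take $\eta=\sqrt{\log|\mathcal A|}\,N^{-3/4}$. The last term is absorbed when $\log|\mathcal A|\le\sqrt N$, and otherwise the claim is trivial. $\square$

## Appendix: Technical Stages in the Proof of Theorem 1

**Proof of Lemma 2:** Let $\mu=PW\ge\beta$, with marginals $\mu_j$. We first show that any distributions $q_j$ on $\mathcal Z_j$ have a coupling $q$ with
$$D(q\|\mu)\le A\sum_jD(q_j\|\mu_j).\tag{A1.1}$$
Let $s=\sum_j\|q_j-\mu_j\|_1$. If $s\le\beta$, take
$$q=\mu+\sum_j(q_j-\mu_j)\otimes\bigotimes_{i\ne j}\mu_i.$$
This is nonnegative, has the required marginals, and satisfies $D(q\|\mu)\le s^2/\beta$. If $s>\beta$, the product coupling has $D(q\|\mu)\le\log(1/\beta)\le s^2/\beta^3$. Pinsker's inequality gives $s^2\le2m\sum_jD(q_j\|\mu_j)$, which proves (A1.1).

We may assume that the $B_j$ are nonempty. Let $Q_j=\mu_j^n(\cdot|B_j)$. Construct a joint law $Q$ one time step at a time, applying (A1.1) to the conditional laws $Q_j(\cdot|z_j^{t-1})$. The marginals of $Q$ are the $Q_j$, so $Q$ is supported on $\prod_jB_j$. By the chain rule,
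$$-\log\mu^n\Big(\prod_jB_j\Big)\le D(Q\|\mu^n)\le A\sum_jD(Q_j\|\mu_j^n)=-A\sum_j\log\mu_j^n(B_j).\qquad\square$$

**Proof of Lemma 4:** Let $\mathcal K_O$ be the convex cone $\{y\ge0:O\subseteq\mathcal O(y)\}$, and let $\mathcal X_O$ be the union of the supports of its members. Define
$$v_O(x)=\frac1{|O|}\sum_{c\in O}\ell_c(x)\ \text{ for }x\in\mathcal X_O,\qquad v_O(x)=1\ \text{ otherwise}.$$
Put $\Gamma_O(y)=\langle v_O,y\rangle-\Phi(y)$. For $y\ge0$ we have $\Gamma_O(y)\ge|O|^{-1}\sum_{c\in O}\Delta_c(y)$, and $\Gamma_O=0$ on $\mathcal K_O$. This proves (i).

For (ii), add suitable members of $\mathcal K_O$ and use (2) to obtain $y$ with support $\mathcal X_O$ and $\mathcal O(y)=O$. Let $z$ be any vector supported on $\mathcal X_O$. For small $s>0$ we have $y+sz\ge0$, and $\mathcal O(y+sz)$ is the set of minimizers of $\langle\ell_c,z\rangle$ in $O$. A full component $C$ meets this set. Hence, after restriction to $\mathcal X_O$, the families $\{\ell_c\}_{c\in C}$ and $\{\ell_c\}_{c\in O}$ have the same convex hull.

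The restriction of $v_O$ lies in the relative interior of this hull. It is therefore a strictly positive convex combination of the restricted $\ell_c$, $c\in C$. Take its coefficients as $\pi_{O,C}$; if $\mathcal X_O$ is empty, take the uniform law. Outside $\mathcal X_O$ the required inequality holds because $v_O=1$ there.

For (iii), given $O,O'\in\mathfrak O$, choose $y_0\in\mathcal K_O\cap\mathcal K_{O'}$ with $\mathcal O(y_0)$ minimal, and write $O\vee O'=\mathcal O(y_0)$. This set contains $O\cup O'$. By (2), it is contained in $\mathcal O(y)$ for every $y\in\mathcal K_O\cap\mathcal K_{O'}$. Thus $\Gamma_{O\vee O'}$ vanishes wherever $\Gamma_O+\Gamma_{O'}$ does. Divide the orthant into finitely many polyhedral cones on which $\Phi$ is linear, and compare the two functions on the extreme rays. This gives a constant $A'$ such that
$$\Gamma_{O\vee O'}\le A'(\Gamma_O+\Gamma_{O'})\quad\text{on }\mathbb R_+^{\mathcal X},\text{ for all }O,O'.$$

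Set $B=2A'+2$, $b_O=6|\mathcal X|B^{|O|}$ and $\Lambda_0=2B^{|\mathcal C|}$. Let $O=\sigma_R(y)$, $O'=\sigma_{R'}(y')$ and $L=6|\mathcal X|R$. Comparing $O$ with $\mathcal O(y)$ gives $\Gamma_O(y)\le LB^{|O|}$. In the same way,
$$\Gamma_{O'}(y')\le6|\mathcal X|R'B^{|\mathcal C|}\le L/2.$$
This also holds for $R'=0$, since $\mathcal O(y')$ contains a minimal member of $\mathfrak O$. The function $\Gamma_{O'}$ is 1-Lipschitz in $\ell_1$, and $\|y-y'\|_1\le L/2$. Hence $\Gamma_{O'}(y)\le L$.

If $O'\not\subseteq O$, then $O''=O\vee O'$ is strictly larger than $O$, and
$$\Gamma_{O''}(y)-LB^{|O''|}\le2A'LB^{|O|}-LB^{|O|+1}=-2LB^{|O|}<\Gamma_O(y)-LB^{|O|}.$$
This contradicts the choice of $O$. $\square$

**Proof of Lemma 5:** For each pair $c,c'\in C$ fix a simple path from $c$ to $c'$ in $C$. Starting from $\pi$, move mass $\eta\pi(c)\pi'(c')$ one step forward from every nonterminal vertex of this path, simultaneously for all pairs. No vertex gives up more than $\eta$, so the move is feasible. It couples $\pi$ with $(1-\eta)\pi+\eta\pi'$ through adjacent codes.

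At step $s<n-1$, apply this coupling to the part $\lambda_s\pi$ of the current law and leave the rest in place. The result is $\lambda_{s+1}\pi+(1-\lambda_{s+1})\pi'$. For the last step use a maximal coupling with $\pi'$. It changes the state with probability at most $\lambda_{n-1}$. $\square$
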